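# Distributed $k$-Means with a Small Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how little a coordinator can broadcast in distributed $k$-means clustering of $n$ points from a general metric space. Messages are arbitrary bit strings, measured in units of the length $b$ of one point. We prove that a constant-factor approximation with broadcast $B\le k$ requires the machines to upload $\Omega(\min\{k^2/B,\sqrt{nk}\})$, in any number of rounds, and we give a matching algorithm. For upload $O(k(n/k)^\epsilon)$ and broadcast $O(k(n/k)^{-\sigma})$, with fixed $0\le\sigma<\epsilon<1/2$ and large $n/k$, the optimal number of rounds is within 4 of $\log_{3/2}\frac1\epsilon+\log_2\frac{\epsilon}{\epsilon-\sigma}$. The bounds match for long points ($b\ge (n/k)^{3/2}\log^4 n$), polynomial aspect ratio and $k\ge 2+\log\log n$, when each machine may send $O(\log^3 n)$ bits of counts for free. The lower bounds use one point per machine. The algorithm outputs at most $10k$ centers, uses shared randomness, and is not computationally efficient.

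## 1 Introduction

In the coordinator model of distributed clustering, data moves in two directions. The machines upload information about their points, and the coordinator broadcasts information that helps them decide what to upload next. The SOCCER algorithm of Hess, Visbord and Sabato (2022) treats these directions very differently. In each of at most $1/\epsilon$ rounds it uploads $\tilde O(kn^\epsilon)$ points, but broadcasts only $\tilde O(k)$. The small broadcast is a main advantage of SOCCER over the earlier algorithm of Ene, Im and Moseley (2011).

A broadcast of $k$ points may look like the natural limit, since it describes a single clustering. However, only the coordinator needs to know the clustering. We ask how far the broadcast can be reduced, and at what price in upload and rounds.

For general metric spaces with long points, the answer is a product law:
$$\text{upload}\times\text{broadcast}=\Theta(k^2),$$
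until the upload reaches $\sqrt{nk}$, where the broadcast becomes negligible. The reason is as follows. A $1/\Lambda$ fraction of the bits of a point suffices to estimate distances to it within a factor of $O(\Lambda)$. Since distances are squared, a broadcast of this precision leaves about $\Lambda^2$ points per cluster that might still need a center of their own. The coordinator can check each of them by reading a $1/\Lambda$ fraction of its bits. This gives broadcast $k/\Lambda$ and upload $k\Lambda$. We construct an explicit metric space on which no protocol does better.

**Our contribution.** We prove the product lower bound for arbitrary protocols with one point per machine, and give a matching algorithm, SKIM, which selects at most $10k$ centers. We also determine the number of rounds up to an additive constant between the extremes of the trade-off, and the exact upload exponent for every fixed number of rounds at both extremes. In particular, for long points and polynomial aspect ratio, the budgets of SOCCER suffice for $O(\log(1/\epsilon))$ rounds, with an approximation factor independent of $\epsilon$. These results concern communication only. The proofs are given in the appendix.

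## 2 Related work

The sampling algorithms of Ene et al. (2011), Bahmani et al. (2012) and Hess et al. (2022) transmit whole points and broadcast at least $k$ of them. Bachem et al. (2017) and Rozhoň (2020) prove round lower bounds for the particular algorithm $k$-means||.

Earlier lower bounds for general protocols add the two directions together. With $m$ machines, Chen et al. (2016) prove that $\Omega(mk)$ bits are needed without a broadcast channel, whereas a nearly optimal $\tilde O(m+k)$ words and points suffice with one. Cohen-Addad et al. (2026) obtain nearly optimal total communication in Euclidean space, and show that there the centers need not be sent in full to the machines. Bounds on the total cannot exhibit our trade-off, since the total is smallest when the directions are balanced. Braverman and Oshman (2017) prove a trade-off between rounds and bits for multi-party set disjointness, a problem in which the length of a point plays no role. We know of no earlier trade-off between upload and broadcast for $k$-means.

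Several of our tools adapt known ideas. The rule for selecting centers is related to Meyerson (2001), and its analysis by chains of decreasing random labels follows the approach of Czumaj et al. (2024). The distance sketch uses the random ordering and ball growing of Calinescu et al. (2001), Fakcharoenphol et al. (2004) and Mendel and Naor (2007). The hard metric is generated by the small-bias set of Alon et al. (1992).

Our broadcast lemma is a direct-sum richness argument (Miltersen et al., 1998; Pătraşcu and Thorup, 2006), using expansion in the spirit of Panigrahy et al. (2010). Our lemma on short messages is akin to the simulation of communication by statistical queries (Steinhardt et al., 2016). Hiding important inputs among nested decoys is a familiar route to round lower bounds (e.g., Alon et al., 2015).

## 3 Setting and notation

Let $(M,\rho)$ be a metric space known to all parties, with $|M|\le 2^b$ and nonzero distances in $[1,\Phi]$. A multiset $X$ of $n$ points of $M$ is partitioned among $m\le n$ machines. Let $\mathsf{cost}(X,T)=\sum_{x\in X}\rho(x,T)^2$, and let $\mathsf{opt}$ be its minimum over $T\subseteq X$ with $|T|\le k$. We assume $n\ge k\ge7$, take logarithms in base 2, and write
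$$\mu=n/k,\qquad W=\log^2(n\Phi).$$

A protocol is a finite sequence of *exchanges*, and may use shared randomness. In an exchange, the machines simultaneously send messages to the coordinator, which then broadcasts a message. Messages may be empty.

In SOCCER, the machines also report counts between samples, and these reports are not counted as rounds. Accordingly, we allow up to $w$ *light* exchanges, at positions fixed in advance, in which each machine sends one free bit. The other exchanges are *rounds*. Apart from the free bits, every nonempty message is self-delimiting and begins with the index of its exchange. Hence a party that sends at most $s$ such bits in total has at most $2^{s+1}$ possible sequences of these messages.

A protocol has *upload* $U$ if, on every input, the machines send at most $Ub$ bits in expectation over all rounds. It has *broadcast* $B$ if the coordinator sends at most $Bb$ bits over all exchanges, whatever messages it receives. For $1\le\gamma\le n$, it is a *$\gamma$-approximation* if on every input, with probability at least $0.9$, the coordinator outputs $T$ with $\mathsf{cost}(X,T)\le\gamma\cdot\mathsf{opt}$.

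Our lower bounds are for $m=n$, and allow any $T\subseteq M$ with $|T|\le n$. Our upper bounds hold for every metric space, every $m$ and every partition. They output $T\subseteq X$ with $|T|\le10k$, use $O(W)$ light exchanges per round, and have an absolute approximation constant $\gamma_0$.

## 4 The optimal guarantees

The main theorem places no limit on the number of rounds in its lower bound.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Let $0<B\le k$, $\Lambda=\min\{k/B,\sqrt\mu\}$ and $b\ge\Lambda\sqrt\gamma\,(w+\log n)/c$. There is a metric space, with $\Phi=O(\Lambda\sqrt\gamma)$, on which every $\gamma$-approximation with broadcast $B$ has upload at least*
$$\frac c\gamma\min\Big\{\frac{k^2}{B},\sqrt{nk}\Big\}.$$

*(b) Let $1\le\Lambda\le\sqrt\mu$, $k\ge2+\log\log n$ and $b\ge\max\{\sqrt\mu,\Lambda^3\}W$. There is a $\gamma_0$-approximation with $O(\log n)$ rounds, upload $O(k\Lambda)$ and broadcast $O(k/\Lambda)$. For $\Lambda=\sqrt\mu$ it broadcasts only $O(nW)$ bits, however large $b$ is.*

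Thus upload $k\mu^\epsilon$, with $\epsilon<1/2$, is incompatible with broadcast $k\mu^{-\sigma}$ when $\sigma>\epsilon$. The next theorem treats $\sigma<\epsilon$.

**Theorem 4.2.** *Fix $\gamma\ge1$ and $0\le\sigma<\epsilon<1/2$. Let*
$$r^*=\log_{3/2}\frac1\epsilon+\log_2\frac\epsilon{\epsilon-\sigma},$$
*let $k\ge r^*+9$, and let $\mu$ be sufficiently large. Consider protocols with upload $O(k\mu^\epsilon)$ and broadcast $O(k\mu^{-\sigma})$, where the constants may depend on $\epsilon$ and $\sigma$.*

*(a) If $b\ge\mu(w+\log n)$, there is a metric space with $\Phi=O(\sqrt\mu)$ on which every such $\gamma$-approximation uses more than $r^*-4$ rounds.*

*(b) If $b\ge\mu^{3/2}W$, there is such a $\gamma_0$-approximation with at most $r^*+3$ rounds.*

At the two extremes of the broadcast budget there is no slack in the number of rounds.

**Theorem 4.3.** *Fix $r\ge1$ and $\gamma\ge1$. Let $k\ge r+6$, let $\mu$ be sufficiently large, and put*
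$$\theta_r=\frac1{2(3/2)^r-2},\qquad\theta'_r=\frac1{2-2^{1-r}}.$$

*(a) If $b\ge\mu(w+\log n)$, there are metric spaces with $\Phi=O(\sqrt\mu)$ on which an $r$-round $\gamma$-approximation needs upload $\Omega(k\mu^{\theta_r})$ with any broadcast, and upload $\Omega(k\mu^{\theta_r'})$ with broadcast at most $c'k/\sqrt\mu$. Here $c'=c'(r,\gamma)>0$.*

*(b) If $b\ge\sqrt\mu\,W$, there is an $r$-round $\gamma_0$-approximation with upload $O(k\mu^{\theta_r})$, and one with upload $O(k\mu^{\theta'_r})$ that broadcasts $O(nW)$ bits.*

For fixed $\gamma$, polynomial $\Phi$, $w=O(\log^3n)$ and large $n$, all the conditions on $b$ hold once $b\ge\mu^{3/2}\log^4n$. The upload exponents compare as follows, where we count the final upload of SOCCER as a round.

| Rounds | 2 | 3 | 4 |
|---|---|---|---|
| SOCCER's guarantee | 1/2 | 1/3 | 1/4 |
| Optimum, unrestricted broadcast | 2/5 | 4/19 | 8/65 |
| Optimum, negligible broadcast | 2/3 | 4/7 | 8/15 |

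SOCCER retains important advantages. It is efficient, needs no bound on $\Phi$, and only evaluates distances between data points, whereas SKIM enumerates balls of $M$. Both algorithms output more than $k$ centers. The usual reduction to exactly $k$ centers broadcasts the selected ones, so we do not claim it within a broadcast of $o(k)$.

## 5 The SKIM algorithm

SKIM replaces most transmitted points by sketches.

**Lemma 5.1.** *Let $1\le\Delta\le n$. Using shared randomness, any $y\in M$ can be encoded in $O(b/\Delta+W)$ bits so that a party holding $x\in M$ can compute $\tilde\rho(x,y)\in[\rho(x,y),\Delta\rho(x,y)]$, except with probability $n^{-6}$.*

We call $\Delta$ the *stretch* of the sketch. Every data point has an $O(\log n)$-bit name, which is sent along with the point or its sketch. Shared randomness gives each name an independent uniform *label* $u_x\in(0,1)$. Thresholds are taken from the grid
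$$F=\{0\}\cup\{2^j/k: j\in\mathbb Z,\ 0\le j\le\log(3200n\Phi^2)\}.$$

**Algorithm 1 (SKIM).** The parameters are a schedule $\mu=t_0\ge t_1\ge\dots\ge t_r=1$ and a mode for each round. The last mode is *screen*. Set $A_0=X$. In round $i$, let $t=t_i$ and use sketches of stretch $\sqrt t$.

1. Each point of $A_{i-1}$ joins a sample $P$ independently with probability $1/t$.
2. Communicate according to the mode.
   - **Relay.** The machines upload sketches of $P$, and the coordinator broadcasts them. It aborts instead if $|P|>20kt_{i-1}/t$. Set $Q=P$.
   - **Summarize.** The machines upload $P$ in full. For each $f\in F$, the coordinator builds $Q_f$ by scanning $P$ in order of increasing label, and keeping $y$ if its distance from all points kept so far exceeds $\frac12\sqrt{u_yf/t}$. It sets $Q=Q_f$ for the least $f$ with $|Q_f|\le7k$, and broadcasts sketches of $Q$.
   - **Screen.** The machines upload $P$ in full, and sketches of all of $A_{i-1}$. Set $Q=P$.
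3. For $x\in A_{i-1}$, let $\hat\kappa(x)=\min\{\tilde\rho(x,y)^2/u_x: y\in Q,\ u_y<u_x\}$, where $\min\emptyset=\infty$. Set $A_i=\{x\in A_{i-1}:\hat\kappa(x)>f\}$ for the least $f\in F$ that gives $|A_i|\le10kt$.

The algorithm aborts if a required $f$ does not exist. Its output is $A_r$.

In the first two modes, the machines compute $\hat\kappa$ and report their counts for all $f\in F$ in $O(W)$ light exchanges. The coordinator then announces $f$. In screen mode, the coordinator computes $\hat\kappa$ and broadcasts the names in $A_i$. Since $t_r=1$, it holds $A_r$ in full at the end.

## 6 Main lemmas

Define the true score $\kappa(x)=\min\{\rho(x,y)^2/u_x:y\in X,\ u_y<u_x\}$, and let $Z_f=\{x\in X:\kappa(x)>f\}$.

**Lemma 6.1.** *For every $f\ge0$, $\mathbb E\,\mathsf{cost}(X,Z_f)\le8\,\mathsf{opt}+24kf$.*

Correct sketches only overestimate scores. We show that SKIM therefore keeps all of $Z_f$ for a fixed $f=O(\mathsf{opt}/k)$. This is why its approximation factor does not grow with the number of rounds or with the stretch.

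**Lemma 6.2.** *Let $r\le n$, $k\ge2+\log r$ and $b\ge\sqrt\mu\,W$. Then SKIM is a $\gamma_0$-approximation. Up to absolute constants, round $i$ has at most the following costs.*

| Mode | Upload | Broadcast |
|---|---|---|
| Relay | $kt_{i-1}/t_i^{3/2}$ | $kt_{i-1}/t_i^{3/2}$ |
| Summarize | $kt_{i-1}/t_i$ | $k/\sqrt{t_i}$ |
| Screen | $kt_{i-1}/\sqrt{t_i}$ | $kt_iW/b$ |

The upper bounds follow by choosing schedules.

## 7 Beyond SKIM: Why no protocol can do better

The hard input consists of clusters of decreasing size and increasing radius, together with outliers that the coordinator must find.

**Parameters.** Let $r\ge1$, $k\ge r+6$ and $\mu\ge t_0\ge\dots\ge t_r=1$. Put
$$g=\Big\lfloor\frac k{r+6}\Big\rfloor,\quad\Gamma=2560r\gamma,\quad D=\lceil\sqrt{\Gamma t_0}\rceil,\quad h=\lfloor b/D\rfloor,\quad q=2^h,$$
and let $R_\ell=\lfloor D/\sqrt{\Gamma t_\ell}\rfloor$ and $H_\ell=hR_\ell/2$. Assume
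$$b\ge512\sqrt{\Gamma t_0}\,(w+r+\log n).\tag{1}$$
Each floor loses at most a factor of 2, so
$$H_\ell\ge\frac b{8\sqrt{\Gamma t_\ell}},\qquad H_r\ge\dots\ge H_0\ge64(w+r+\log n).\tag{2}$$
As $R_0=1$, we get $q\ge n^{128}\ge D^2$. The quantity $\eta=2^{1-H_0/8}$ satisfies $2r^2n\eta\le0.01$.

**The metric.** Let $M=\mathbb F_q^D$, with uniform measure $\nu$. A *generator* is a vector $y(1,x,\dots,x^{D-1})$ with $x,y\in\mathbb F_q$. The distance between two points is the least number of generators that sum to their difference. Vandermonde matrices are invertible, so the diameter is at most $D$. There are at most $q^2$ generators, including $0$, so a ball of radius $D/4$ has measure at most $q^{-D/2}\le2^{-H_r}$.

Let $K_\ell(z,\cdot)$ be the law of $z$ plus $R_\ell$ independent generators, each with uniform $x$ and $y$. The expectation of a nontrivial additive character at a random generator is the probability that $x$ is a root of a nonzero polynomial of degree less than $D$. This is at most $D/q\le q^{-1/2}$. The nontrivial eigenvalues of $K_\ell$ thus lie in $[0,2^{-H_\ell}]$. By Parseval's identity, for every $S\subseteq M$,
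$$\mathbb E_{z\sim\nu}\big(K_\ell(z,S)-\nu(S)\big)^2\le2^{-2H_\ell}\nu(S).\tag{3}$$

**The input.** Draw independent uniform *anchors* $z_{a,\ell}\in M$, for *groups* $1\le a\le g$ and *levels* $0\le\ell<r$. Each of the $n$ machines independently receives type $(a,\ell)$ with probability $t_\ell/n$, for $1\le a\le g$ and $0\le\ell\le r$. These probabilities sum to at most $g(r+1)\mu/n\le1$. Given the types and anchors, the points are drawn independently:

- A machine of type $(a,\ell)$ with $\ell<r$ holds a point drawn from $K_\ell(z_{a,\ell},\cdot)$.
- A machine of level $r$ is an *outlier*, and holds a uniform point.
- A machine with no type holds $0$.

Machines see only their points, not their types.

**Lemma 7.1.** *In any $\gamma$-approximation, the expected number of groups containing an outlier that uploads more than $H_r/16$ bits exceeds $g/10$.*

Outliers must therefore send long messages. The next lemma shows that, under a small broadcast, ordinary machines must then do so too.

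We say that machine $j$ can *report* an event $\mathcal E$ with $s$ bits if its strategy can be modified, leaving all other strategies unchanged, so that two conditions hold. First, its entire message sequence, including a final report, lies in a fixed set of size at most $2^s$. Second, the report tells whether $\mathcal E$ occurs in the original run. The modified run may be cut off at a fixed exchange.

**Lemma 7.2.** *Let $\ell<r$ and $Bb\le gH_\ell/16$. If machine $j$ can report $\mathcal E$ with $H_\ell/8$ bits, then*
$$\Pr[\mathcal E\mid j\text{ is an outlier}]\le4\Pr[\mathcal E\mid j\text{ has level }\ell]+\eta.$$

These two lemmas give Theorem 4.1(a). For the round bounds there is a second obstacle: even a large broadcast cannot describe a cluster before one of its machines has sent a long message. The two obstacles give the two cases of the following recurrence.

**Lemma 7.3.** *Let $C\ge1$, $\Lambda>0$, $t_r=1$, and*
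$$t_{i-1}=\begin{cases}C\,t_i^{1/2}&\text{if }t_i<\Lambda^2,\\ C\,t_i^{3/2}&\text{otherwise.}\end{cases}$$
*Suppose that $k\ge r+6$, $t_0\le\mu$ and (1) holds. On the metric above, no $r$-round $\gamma$-approximation has both*
$$U\le\frac{gC}{12800r^3\sqrt\Gamma}\qquad\text{and}\qquad B\le\frac g{128\Lambda\sqrt\Gamma}.$$
*If $\Lambda\le1$, the condition on $B$ can be omitted.*

The map $t_i\mapsto t_{i-1}$ is nondecreasing on $[1,\infty)$ and sends $1$ to $C\ge1$. So $t_0\ge\dots\ge t_r$, as the construction requires.

## 8 Conclusion

For general metric spaces with long points, an upload of $k(n/k)^\epsilon$ with $\epsilon<1/2$ permits a broadcast of order $k(n/k)^{-\epsilon}$, and no less. Approaching this limit costs about one more round for each halving of the gap in the exponent. We leave open the trade-off for short points and for few machines, and whether exactly $k$ centers can be selected within the same budgets.

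## A Appendix

### A.1 Proof of Lemma 5.1

If $\Delta<16$, send $y$ itself. Otherwise let $J=\lfloor\Delta/16\rfloor$, and consider the scales $R\in\{0,1,2,4,\dots,2^{\lceil\log\Phi\rceil}\}$. Let $\delta$ be $n^{-6}$ divided by the number of scales, rounded down to a power of two. With closed balls in $M$, define
$$\beta_R=\frac1J\log\frac{|\mathrm{Ball}(y,4JR)|}{|\mathrm{Ball}(y,2JR)|}.$$
The sum over scales telescopes, giving $\sum_R\beta_R\le b/J$. For each $R$, some integer $j\in[J,2J)$ satisfies
$$|\mathrm{Ball}(y,(2j+2)R)|\le2^{\beta_R}|\mathrm{Ball}(y,2jR)|.$$

Order $M$ using shared randomness, and let $z$ be the first point of $\mathrm{Ball}(y,2jR)$. For each scale, the sketch contains $j$, the integer $d=\lceil\beta_R\rceil$, and an independent random hash of $z$ with $d+2\log(1/\delta)$ bits. Its length is $O(b/\Delta+W)$.

The receiver accepts $R$ if the hash matches one of the first $2^d/\delta$ points of $\mathrm{Ball}(x,(2j+1)R)$.

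- If $\rho(x,y)\le R$, this ball lies between the two balls around $y$ in the last inequality. The rank of $z$ in it has expectation at most $2^d$, so $R$ is rejected with probability at most $\delta$.
- If $\rho(x,y)>8JR$, the ball does not contain $z$. So $R$ is accepted with probability at most $(2^d/\delta)2^{-d}\delta^2=\delta$.

Output $8JR$ for the least accepted $R$, or $\infty$ if there is none. If no scale errs, the output is at least $\rho(x,y)$. It is also at most $16J\rho(x,y)$, because some scale lies in $[\rho(x,y),2\rho(x,y)]$. ∎

### A.2 Proof of Lemma 6.1

Let $Y$ be an optimal cluster with center $o$, and let $y_0$ be its point of least label. Then $y_0$ is uniform in $Y$, so $\mathbb E\,\mathsf{cost}(Y,\{y_0\})\le4\,\mathsf{cost}(Y,\{o\})$. Also, $\mathbb E\,u_{y_0}\le1/|Y|$.

Given $y_j$, take the data point of least label within distance $\sqrt{fu_{y_j}}$ of it. If this is $y_j$, then $y_j\in Z_f$ and we stop. Otherwise call it $y_{j+1}$. Let $v_j=u_{y_j}$, with $v_j=0$ if $y_j$ is undefined.

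Reveal the labels of $Y$ first, and then those of each ball as it is examined. When $y_j$ is found, it has the least revealed label, and the unrevealed labels are independent and uniform. Given which new labels fall below $v_j$, those labels are uniform on $(0,v_j)$. Hence $\mathbb E\,v_{j+1}\le\mathbb E\,v_j/2$.

Since $\rho(y_0,Z_f)\le\sum_j\sqrt{fv_j}$, Minkowski's inequality gives
$$\mathbb E\,\rho(y_0,Z_f)^2\le\frac f{|Y|}\Big(\sum_{j\ge0}2^{-j/2}\Big)^2\le\frac{12f}{|Y|}.$$
Finally, $\mathsf{cost}(Y,Z_f)\le2\,\mathsf{cost}(Y,\{y_0\})+2|Y|\rho(y_0,Z_f)^2$. Sum over the clusters. ∎

### A.3 Proof of Lemma 6.2

A sketch in round $i$, including its name and header, has $O(b/\sqrt{t_i})$ bits, because $W\le b/\sqrt\mu$. The table follows from $|A_{i-1}|\le10kt_{i-1}$.

Except with probability $rn^2\cdot n^{-6}\le0.01$, the distance estimates are correct for all pairs of data points in all rounds. Assume this. Then $\hat\kappa\ge\kappa$.

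Let $O$ be an optimal set of centers. Let $f^*$ be the least element of $F$ that is at least $1600\,\mathsf{opt}/k$, so that $f^*\le3200\,\mathsf{opt}/k$. We show by induction that SKIM does not abort and that $Z_{f^*}\subseteq A_i$, with failure probability at most $4e^{-3k}$ per round.

Fix a round, with $t=t_i$. Call $x\in X$ *far* if $\rho(x,O)>\frac14\sqrt{u_xf^*/t}$, and *near* otherwise. If $\mathsf{opt}=0$, no point is far. Otherwise, points are far independently, and the expected number of far points is at most $16t\,\mathsf{opt}/f^*\le kt/100$. Call a near point of $A_{i-1}$ *early* if $P$ contains no near point of the same optimal cluster with a smaller label. Chernoff bounds give the following.

1. Fewer than $kt$ points are far, except with probability $(e/100)^{kt}$.
2. Given item 1, $P$ contains at most $6k$ far points, except with probability $2^{-6k}$.
3. $|P|\le20kt_{i-1}/t$, except with probability $e^{-10k/3}$.
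4. At most $\lceil8kt\rceil$ points are early, except with probability $e^{-3k}$.

For item 4, condition on the labels and on $A_{i-1}$. The number of early points is dominated by a sum of $k$ independent geometric variables of mean $t$. This sum exceeds $\lceil8kt\rceil$ with probability $\Pr[\mathrm{Bin}(\lceil8kt\rceil,1/t)<k]\le e^{-49k/16}$.

Assume all four items. Near points $x,y$ of one cluster with $u_y<u_x$ satisfy $\rho(x,y)\le\frac12\sqrt{u_xf^*/t}$. In summarize mode, $Q_{f^*}$ therefore contains at most one near point per cluster. So $|Q_{f^*}|\le7k$, and step 2 chooses some $f\le f^*$. Consequently, in every mode, each $y\in P$ has some $y'\in Q$ with $u_{y'}\le u_y$ and $\rho(y,y')\le\frac12\sqrt{u_yf^*/t}$.

If $x\in A_{i-1}$ is near and not early, it follows that some $y'\in Q$ has $u_{y'}<u_x$ and $\rho(x,y')\le\sqrt{u_xf^*/t}$. Then $\hat\kappa(x)\le f^*$. At most $kt+\lceil8kt\rceil\le10kt$ points are far or early, so step 3 chooses a threshold of at most $f^*$. Since $\hat\kappa\ge\kappa$, we get $Z_{f^*}\subseteq A_i$.

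The total failure probability so far is at most $0.01+4re^{-3k}\le0.02$. By Lemma 6.1 and Markov's inequality, $\mathsf{cost}(X,Z_{f^*})\le\gamma_0\,\mathsf{opt}$ with probability at least $0.95$, where $\gamma_0=20(8+24\cdot3200)$. ∎

### A.4 Proof of Lemma 7.1

Suppose the expectation is at most $g/10$. Call an outlier *covered* if an output center is within distance $D/4$ of its point.

Fix the shared randomness, the types, and all points except that of one outlier. The output is then determined by this outlier's messages. If it uploads at most $H_r/16$ bits, there are at most $2^{w+1+H_r/16}$ possible outputs, each with at most $n$ centers. So the probability that it uploads this little and is covered is at most
$$2^{w+1+H_r/16}\,n\,2^{-H_r}\le0.01.$$

A group has one outlier in expectation, and has none with probability at most $1/e$. The expected fraction of groups with an uncovered outlier is therefore at least $1-1/e-0.1-0.01>1/2$. With probability at least $1/3$, this fraction is at least $1/4$, and then the output costs more than $gD^2/64$.

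By Chebyshev's inequality, there are at most $5g$ outliers, except with probability $1/16$. In that case, take as centers all outliers, one data point of each other type that occurs, and $0$ if it is a data point. These are at most $5g+rg+1\le k$ centers. A machine of level $\ell<r$ pays at most $4R_\ell^2$, and the others pay nothing. The sum of these bounds has expectation
$$4g\sum_{\ell<r}t_\ell R_\ell^2\le4rgD^2/\Gamma.$$
So, except with a further probability of $1/10$, we have $\mathsf{opt}\le40rgD^2/\Gamma=gD^2/(64\gamma)$.

The protocol thus fails with probability at least $1/3-1/16-1/10>0.1$, a contradiction. ∎

### A.5 Proof of Lemma 7.2

Write $H=H_\ell$, fix the shared randomness, and consider the modified run. Let $x$ be the point of machine $j$. Let $y$ consist of all anchors and all other points. The law of $y$ is the same under both conditionings. Given $y$, the law of $x$ is $\nu$ if $j$ is an outlier, and is $\frac1g\sum_aK_\ell(z_{a,\ell},\cdot)$ if $j$ has level $\ell$.

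A *view* $\pi$ consists of the messages of $j$ and the broadcasts. It determines the report. The pairs $(y,x)$ that produce $\pi$ form a rectangle $Y_\pi\times S_\pi$. There are at most $2^{H/8+Bb+1}\le2^{gH/4}$ views. For a fixed $y$ there are at most $2^{H/8}$, since $y$ and the messages of $j$ determine the broadcasts.

Call $\pi$ *thin* if $\nu(S_\pi)<2^{-H}$. An outlier has a thin view with probability at most $2^{-7H/8}$.

If $\pi$ is not thin, then (3) and Chebyshev's inequality give
$$\Pr_{z\sim\nu}\big[K_\ell(z,S_\pi)<\nu(S_\pi)/2\big]\le2^{2-H}.$$
Call $y$ *bad* if, for some view that is not thin, this inequality holds for at least half of the $g$ independent anchors of level $\ell$. By a union bound over views and sets of anchors,
$$\Pr[y\text{ is bad}]\le2^{gH/4}\cdot2^g\cdot2^{(2-H)g/2}=2^{g(2-H/4)}\le2^{-H/8}.$$

If $y\in Y_\pi$ is not bad and $\pi$ is not thin, then $\frac1g\sum_aK_\ell(z_{a,\ell},S_\pi)\ge\nu(S_\pi)/4$. So the pair $(y,\pi)$ is at most four times as likely for an outlier as for a machine of level $\ell$. Sum over such pairs whose view reports $\mathcal E$. The excluded pairs contribute at most $2^{-7H/8}+2^{-H/8}\le\eta$. ∎

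### A.6 Proof of Lemma 7.3

We first show that short messages do not reveal a cluster.

**Lemma A.1.** *At most $n$ players run a deterministic blackboard protocol in which each writes at most $s$ bits. In one experiment, their inputs are independent with law $\nu$. In another, their inputs are independent given a random variable $z$, with laws $\nu_j^z$ such that $\mathbb E_z|\nu_j^z(S)-\nu(S)|\le\lambda$ for all $j$ and $S$. Then the two transcripts are within total variation distance $2n\lambda2^s$.*

*Proof.* Consider a node of the binary protocol tree, with rectangle $\prod_{j'}S_{j'}$. Suppose that player $j$ speaks there, and writes 1 on $S'\subseteq S_j$. The conditional probabilities of writing 1 are $\alpha_0=\nu(S')/\nu(S_j)$ and, given $z$, $\alpha=\nu_j^z(S')/\nu_j^z(S_j)$. We read $0/0$ as $0$. Then
$$\nu(S_j)(\alpha-\alpha_0)=\alpha\big(\nu(S_j)-\nu_j^z(S_j)\big)+\nu_j^z(S')-\nu(S'),$$
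so $\nu(S_j)\,\mathbb E_z|\alpha-\alpha_0|\le2\lambda$.

For each $z$, couple the two transcripts optimally bit by bit. Averaged over $z$, they first disagree at this node with probability at most $2\lambda\prod_{j'\ne j}\nu(S_{j'})$. The sum of these products, over the nodes where $j$ speaks, is the expected number of such nodes that are consistent with random inputs of the other players. Given those inputs, a node is determined by the fewer than $s$ bits that $j$ has already written. The sum is thus at most $2^s$. Now sum over $j$. ∎

*Proof of Lemma 7.3.* Suppose that such a protocol exists. Call a machine *loud* in round $i$ if it sends more than $H_i/(16r)$ bits in that round. By (2), the expected number $L_i$ of such machines satisfies
$$L_i\le\frac{16rUb}{H_i}\le128rU\sqrt{\Gamma t_i}\le\frac{gC\sqrt{t_i}}{100r^2}.\tag{4}$$

To *restrain* a machine for round $i$, stop the run just before round $i$ and modify the machine as follows. If it is about to be loud in an earlier round, it falls silent for good, sending zeros in light exchanges. At the end it reports whether it fell silent, and whether it would be loud in round $i$. With one flag per round to mark empty messages, it writes at most
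$$w+r+H_{i-1}/16+2\le H_{i-1}/8$$
bits.

**Clusters that have not been heard.** Let $G_i^a$ be the event that no machine of group $a$ and level at least $i$ is loud in rounds $1,\dots,i$. The event $G_0^a$ always holds. For $\ell\ge i-1$, let $N_{i,\ell}^a$ be the number of machines of type $(a,\ell)$ that are loud in round $i$, multiplied by the indicator of $G_{i-1}^a$. We claim that for $\ell\ge i$,
$$\mathbb E\,N_{i,\ell}^a\le\frac{t_\ell}{t_{i-1}}\,\mathbb E\,N_{i,i-1}^a+2n\eta.\tag{5}$$

Let $J$ be the set of machines of group $a$ and level at least $i-1$, and restrain them all for round $i$. None falls silent exactly when $G_{i-1}^a$ holds, and in that case the run is unchanged. So the types and the messages of $J$ determine every $N_{i,\ell}^a$.

Condition on the shared randomness, the types, and the points outside $J$. The anchors of $J$ are still uniform, and the restrained run is a deterministic blackboard protocol among $J$. Now replace the points of $J$ by independent uniform points. By (3) and Lemma A.1, the transcript changes by at most $2n2^{-7H_{i-1}/8}\le\eta$ in total variation. So each $\mathbb E\,N_{i,\ell}^a$ changes by at most $n\eta$.

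After the replacement, condition on the set $J$ but not on the levels of its members. These levels are independent of all the points, with probabilities proportional to $t_\ell$. The event $G_{i-1}^a$ and the set of loud machines do not depend on them. Hence $\mathbb E\,N_{i,\ell}^a=(t_\ell/t_{i-1})\,\mathbb E\,N_{i,i-1}^a$ after the replacement. This proves (5).

**Counting groups.** Let $p$ be the largest $i\in\{1,\dots,r-1\}$ with $t_i\ge\Lambda^2$, or $0$ if there is none. An outlier that uploads more than $H_r/16$ bits is loud in some round. Its group $a$ then falls under one of three cases. In each case we bound the expected number of groups, using (4) and $\sum_a\mathbb E\,N_{i,i-1}^a\le L_i$.

1. *For some $i\le p$, $G_{i-1}^a$ holds and $G_i^a$ fails.* Then $\sum_{\ell\ge i}N_{i,\ell}^a\ge1$. Here $t_{i-1}=Ct_i^{3/2}$, so (5) bounds the contribution of round $i$ by
$$r\frac{t_i}{t_{i-1}}L_i+2rgn\eta\le\frac g{100r}+2rgn\eta.$$

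2. *$G_p^a$ holds and an outlier of the group is loud in round $p+1$.* As $t_p\ge C\sqrt{t_{p+1}}$, inequality (5) bounds the contribution by
$$\frac{L_{p+1}}{t_p}+2gn\eta\le \frac g{100r^2}+2gn\eta.$$

3. *An outlier of the group is loud for the first time in a round $i\ge p+2$.* Here $t_{i-1}<\Lambda^2$, so the bound on $B$ and (2) give $Bb\le gH_{i-1}/16$. A single restrained machine reports whether it is first loud in round $i$, so Lemma 7.2 applies with $\ell=i-1$. A machine is an outlier with probability $g/n$, and has level $i-1$ with probability $gt_{i-1}/n$. Summing over the machines bounds the contribution of round $i$ by
$$\frac{4L_i}{t_{i-1}}+g\eta\le\frac{4g}{100r^2}+g\eta.$$

The total over the $r$ rounds is at most $0.04g+2r^2gn\eta\le0.05g$, which contradicts Lemma 7.1. If $\Lambda\le1$, then $p=r-1$ and case 3 does not arise, so the bound on $B$ is not used. ∎

### A.7 Proof of Theorem 4.1

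(a) Lemmas 7.1 and 7.2 do not restrict the number of rounds. Use the construction of Section 7 with parameter $r=1$ and
$$t_0=\max\Big\{1,\ \min\Big\{\mu,\ \frac1\Gamma\Big(\frac g{128B}\Big)^2\Big\}\Big\}.$$
Then $\Omega(\Lambda/\sqrt\gamma)\le\sqrt{t_0}\le\Lambda$, so (1) holds if $c$ is small enough.

Let $\mathcal E_j$ be the event that machine $j$ uploads more than $H_0/16$ bits in total. Then $\sum_j\Pr[\mathcal E_j]\le16Ub/H_0$. Machine $j$ can report $\mathcal E_j$ with $w+H_0/16+2\le H_0/8$ bits: it falls silent just before exceeding the limit, and says at the end whether it did so.

If $t_0>1$, the choice of $t_0$ and (2) give $Bb\le gH_0/16$. By Lemma 7.2, the expected number of outliers $j$ for which $\mathcal E_j$ holds is at most
$$\frac4{t_0}\cdot\frac{16Ub}{H_0}+g\eta.$$
If $t_0=1$, this bound holds trivially. Since $H_1\ge H_0$, Lemma 7.1 shows that this expected number exceeds $g/10$. By (2),
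$$U\ge\frac{0.09\,g\,t_0H_0}{64b}\ge\frac{0.09\,g}{512}\sqrt{\frac{t_0}\Gamma}=\Omega\Big(\frac{k\Lambda}\gamma\Big).$$

(b) Let $r=\max\{1,\lceil\log\mu\rceil\}$ and $t_i=2^{r-i}$ for $i\ge1$, so that $t_{i-1}\le2t_i$. Relay when $t_i>\Lambda^2$, and screen otherwise. The costs in Lemma 6.2 form geometric series. The relay rounds cost $O(k/\Lambda)$ in each direction. The screen rounds have upload $O(k\Lambda)$ and broadcast $O(k\Lambda^2W)=O(kb/\Lambda)$ bits. For $\Lambda=\sqrt\mu$ there are no relay rounds. ∎

### A.8 Proof of Theorem 4.2

Write each $t_i$ as $\mu^x$, and follow the exponent $x$ backwards from $x=0$ at $t_r=1$.

(a) Choose $\epsilon'\in(\epsilon,1/2)$ and $\sigma'<\sigma$ so close to $\epsilon$ and $\sigma$ that $r^*$ changes by less than $1/2$. Use the recurrence of Lemma 7.3 with $C=\mu^{\epsilon'}$ and $\Lambda=\mu^{\sigma'}$.

A step maps $x$ to $\epsilon'+x/2$ while $x<2\sigma'$. After $i$ such steps, $x=2\epsilon'(1-2^{-i})$. So there are
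$$j=\max\Big\{0,\Big\lceil\log\frac{\epsilon'}{\epsilon'-\sigma'}\Big\rceil\Big\}$$
of them, and they leave $x<2\epsilon'<1$. Each later step multiplies $x+2\epsilon'$ by $3/2$. Hence $x\le1$ still holds after $l=\max\{0,\lfloor\log_{3/2}\frac1{4\epsilon'}\rfloor\}$ more steps.

Take $r=\max\{1,j+l\}$. Then $t_0\le\mu$ and $r\le r^*+2$. For large $\mu$, condition (1) and both budget conditions of Lemma 7.3 hold. A protocol with fewer than $r$ rounds can be padded with empty rounds. The number of rounds is therefore at least
$$j+l+1>r^*-\tfrac12-\log_{3/2}4>r^*-4.$$

(b) By Lemma 6.2, each of the following rounds is within both budgets.

- A screen round can take $x\le2\sigma$ to $\min\{2\sigma,\epsilon+x/2\}$, since $b\ge\mu^{3\sigma}W$. Using $\max\{1,\lceil\log\frac\epsilon{\epsilon-\sigma}\rceil\}$ such rounds, we reach $2\sigma$.
- One summarize round takes $2\sigma$ to $2\sigma+\epsilon$.
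- A relay round takes $x$ to $3x/2-\sigma$, which multiplies $x-2\sigma$ by $3/2$. At most $\lceil\log_{3/2}\frac1\epsilon\rceil$ such rounds reach $1$.

Cap the exponent at $1$ and stop when it gets there. The schedule has at most $r^*+3$ rounds. ∎

### A.9 Proof of Theorem 4.3

Let $C=\mu^{\theta_r}$ and $t_{i-1}=Ct_i^{3/2}$. Then $t_0=C^{2(3/2)^r-2}=\mu$. Condition (1) holds for large $\mu$, so Lemma 7.3 with $\Lambda=1$ gives the lower bound $\Omega(kC)$ for any broadcast. With the same schedule, SKIM has upload $O(kC)$ if it relays in every round but the last.

Now let $C=\mu^{\theta'_r}$ and $t_{i-1}=Ct_i^{1/2}$. Then $t_0=C^{2-2^{1-r}}=\mu$, and $t_i<\mu$ for $i\ge1$. Lemma 7.3 with $\Lambda=\sqrt\mu$ gives the second lower bound. With the same schedule and only screen rounds, SKIM has upload $O(kC)$ and broadcasts $O(nW)$ bits. ∎
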